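# ON THE INADMISSIBILITY OF WILCOXON CONFIDENCE REGIONS FOR MULTIVARIATE LOCATION

Claude

*Autonomous unpublished manuscript*

**Summary.** Inverting the coordinatewise Wilcoxon signed-rank test gives a confidence region for the center of a diagonally symmetric $p$-variate distribution. For every $p\ge1$ we show that there is a translation-equivariant region with the same coverage under every such distribution and no larger volume for any sample. It is also asymptotically efficient at every positive, smooth, symmetric density with finite Fisher information and Lipschitz marginals. The rank region is therefore inadmissible at every sufficiently large sample size, in every dimension. For $p=1$ and large $n$, the new set has smaller measure than the classical Wilcoxon interval for almost every sample. The proof is one of existence, and the new sets are not shown to be connected.

*AMS Subject Classification:* 62C15, 62G15, 62G20.

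*Key Words & Phrases:* Adaptation, confidence region, diagonal symmetry, inadmissibility, sign inversions, signed ranks.

## 1. Introduction

Sen and Saleh (1985) asked whether rank procedures for multivariate location share the inadmissibility of the normal sample mean. They gave an asymptotic answer by shrinking the R-estimator with the help of the signed-rank statistic of Sen and Puri (1967). Their improvement requires $p\ge3$ and is confined to parameters within order $n^{-1/2}$ of a chosen point. We give an exact answer for the confidence region generated by the same statistic with Wilcoxon scores. Neither restriction is needed.

Two lines of earlier work are relevant. For a normal mean with known variance, the usual confidence sphere is inadmissible if $p\ge3$ and admissible if $p\le2$ (Brown 1966; Joshi 1967, 1969). Shinozaki (1989) and Tseng and Brown (1997) reduced its volume while keeping its coverage; Casella and Hwang (2012) survey this subject. For an unknown symmetric distribution, adaptive procedures attain the information bound (Beran 1974; Stone 1975; Bickel 1982), and Huang and Sen (2023) obtain exact distribution-free regions from optimal-transport ranks. These nonparametric results do not guarantee that the new region is no larger than the Wilcoxon region for the sample at hand. We show that this guarantee is compatible with adaptation and with unchanged coverage.

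Let

$$X_i=\theta+Z_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $Z_i$ are independent $p$-vectors and each has the same distribution as its negative. Following the normal theory, we call a region $C$ *inadmissible* if some Borel region $C^*$ satisfies

$$P\{\theta\in C^*(X)\}\ge P\{\theta\in C(X)\}\quad\text{throughout (1.1)},\tag{1.2}$$

$$\operatorname{vol}C^*(x)\le \operatorname{vol}C(x)\quad\text{for every sample }x,\tag{1.3}$$

with strict inequality in (1.3) on a set of positive Lebesgue measure.

Section 2 defines the regions and states the theorem. Section 3 reduces the problem to the construction of infinite sequences of sign inversions and translations. Section 4 constructs these sequences, and Section 5 comments on the scope of the result.

## 2. The rank region and its improvement

Samples are $n\times p$ arrays. For an array $z$ with rows $z_i$ and $t\in\mathbb R^p$, let $z-t$ have rows $z_i-t$. Let $R_{ij}$ be the midrank of $|z_{ij}|$ in its column, and put

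$$b_i=(n^{-1}R_{ij}\operatorname{sgn}z_{ij})_{j\le p},\quad S=\sum b_i,\quad M=\sum b_ib_i',\quad L=S'M^-S.\tag{2.1}$$

We often use the equivalent form

$$S_j=n^{-1}\sum_{i\le l}\operatorname{sgn}(z_{ij}+z_{lj}).\tag{2.2}$$

The group $G=\{-1,1\}^n$ acts by changing the signs of rows. Fix $0<\alpha<1$, and let $q$ be the upper $\alpha$ point of $\chi^2_p$. Let $\ell(z)$ be the $(1-\alpha)$-quantile of $L$ on the orbit $Gz$. (The constant $q$ may be used instead.) The rank region is

$$C(x)=\{\theta:x-\theta\in E\},\qquad E=\{z:L(z)\le\ell(z)\}.\tag{2.3}$$

For $p=1$ it is the usual interval between two ordered Walsh averages.

The orbit mean of $L$ is at most $p$, and $S_j^2\le nL$. Hence $S=O(\sqrt n)$ on $E$, and every $C(x)$ is bounded when $n$ is large. We work with large $n$ and put $C^*=C$ for the remaining $n$.

Call a density $f$ *regular* if it is even, positive and continuously differentiable, has Lipschitz marginal densities $f_j$, and has finite information $I_f=\mathbb E\,\eta\eta'$, where $\eta=-\nabla f/f$. With $F_j$ the marginal distribution functions, put

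$$B(y)=(2F_j(y_j)-1)_{j\le p},\quad \nu=\mathbb E BB',\quad \Xi=\operatorname{Diag}\Big(2\int f_j^2\Big),\quad\Gamma=\Xi^{-1}\nu\,\Xi^{-1}.$$

Both $\nu$ and $I_f$ are positive definite. Let $v_n$ be the volume of a ball of radius $(q/n)^{1/2}$. Under $f$, the volume of $C$ is asymptotic to $v_n(\det\Gamma)^{1/2}$, whereas the efficient ellipsoid for known $f$ has volume $v_n(\det I_f)^{-1/2}$. The ratio of the second to the first is

$$e(f)=\{\det(\Gamma I_f)\}^{-1/2}\le1.\tag{2.4}$$

**Theorem.** *Fix $p\ge1$ and $0<\alpha<1$. There are Borel sets $E^*=E_n^*$, invariant under permutations of the rows, such that the regions $C^*(x)=\{\theta:x-\theta\in E^*\}$ have the following properties.*

*(i) For every $n$, equality holds in (1.2).*

*(ii) For every $n$, (1.3) holds.*

*(iii) For every regular $f$, if the $Z_i$ are i.i.d. with density $f$, then almost surely*
$$\limsup_{n\to\infty}\ \operatorname{vol}C^*(X)/\operatorname{vol}C(X)\le e(f).$$

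*(iv) If $p=1$ and $n\ge n_0(\alpha)$, then (1.3) is strict for Lebesgue-almost every $x$.*

The sets $E^*$ do not depend on $f$. For the standard normal density, $e(f)=(3/\pi)^{p/2}<1$. Hence **$C$ is inadmissible for every $p\ge1$ and all $n\ge n_1(p,\alpha)$.** For $p=1$, the set $C^*$ never has greater measure than the Wilcoxon interval, yet under normality its measure is asymptotically no greater than that of Student's interval.

The construction uses an adaptive pilot test. Let $\psi_1=0,\psi_2,\dots$ be odd, smooth, compactly supported maps $\mathbb R^p\to\mathbb R^p$ that are uniformly dense among all such maps. Let $K_n$ consist of those $k\le\log n$ for which $\psi_k$ and its derivatives up to order two are bounded by $\log n$. For $k\in K_n$ define

$$H_k(z)=n^{-1}\sum_i(|\psi_k|^2-2\operatorname{div}\psi_k)(z_i),\qquad U_k(z)=\sum_i\psi_k(z_i).$$

Here $H_k$ is the criterion of Cox (1985) and Hyvärinen (2005). With weights $\pi_k(z)\propto n^{-H_k(z)}$ summing to one, put

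$$\psi^z=\sum\pi_k\psi_k,\qquad U=\sum\pi_kU_k,\qquad L^\sharp=U'\Big(\sum_i\psi^z(z_i)\psi^z(z_i)'\Big)^-U.\tag{2.5}$$

The weights are constant on orbits. In each orbit, let $E^\sharp$ contain as many arrays as $E$ does, namely those with the smallest $L^\sharp$, with ties broken lexicographically. Finally, let

$$E^\flat=E^\sharp\cap\{|S|\le n^{0.6}\}.$$

Replacing $E$ by $E^\sharp$ preserves coverage, but may enlarge the region for some samples. We shall make most of this replacement and pass every unwanted enlargement along an infinite sequence of other samples.

## 3. Preliminaries on exact admissibility

### 3.1. Paths

For a function $\phi$ on arrays, write

$$N_\phi(z)=\sum_{g\in G}\phi(gz),\qquad V_\phi(x)=\int\phi(x-t)\,dt,$$

and identify sets with their indicators. Thus $V_E=\operatorname{vol}C$. Conditionally on its orbit, the error array is uniformly distributed, so $N_{E^*}=N_E$ implies (i).

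A *move* $(g,t)$ takes $z\in E$ to $gz-t$. It is *legal* if $gz\notin E$ and $gz-t\in E$. A *path* is an infinite sequence of leg moves $z_{k+1}=g_kz_k-t_k$, all legal.

Consider a measure on paths under which $z_k$ and $g_kz_k$ have Lebesgue densities $w_k$ and $\tilde w_k$. Its *load* is the larger of $\|\sum w_k\|_\infty$ and $\|\sum\tilde w_k\|_\infty$. The next lemma is in the spirit of the flows to infinity of Block and Weinberger (1992), and of Brown's (1971) link between inadmissibility and transience.

**Lemma 1.** *If the load is at most 1, then $\phi=1_E-\sum w_k+\sum\tilde w_k$ satisfies, almost everywhere,*

$$0\le\phi\le1,\qquad N_\phi=N_E,\qquad V_\phi=V_E-V_{w_0}.\tag{3.1}$$

*Proof.* The $w_k$ vanish off $E$, and the $\tilde w_k$ vanish on $E$. Since $z_k$ and $g_kz_k$ lie in one orbit, $N_{w_k}=N_{\tilde w_k}$. Since $g_kz_k$ and $z_{k+1}$ are translates, $V_{\tilde w_k}=V_{w_{k+1}}$. Finally, $\sum V_{w_k}\le V_E<\infty$, so the series telescopes. ∎

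Randomization can be removed by an extreme-point argument of the kind used by Gutmann, Kemperman, Reeds and Shepp (1991). In the next lemma, "symmetric" refers to permutations of the rows.

**Lemma 2.** *Let $0\le\phi_0\le1$ be symmetric, with $N_{\phi_0}=N_E$ and $V_{\phi_0}\le V_E$ a.e. Then there is a symmetric Borel set $E^*$ with $N_{E^*}=N_E$ and $V_{E^*}\le V_E$ everywhere, and $V_{E^*}\le V_{\phi_0}$ a.e.*

*Proof.* The symmetric functions $0\le\phi\le1$ with $N_\phi=N_E$ and $V_\phi\le V_{\phi_0}$ a.e. form a convex set. It is weak-star compact, since the last constraint can be tested by integrals over bounded sets. Let $\phi$ be an extreme point.

Suppose that $\phi$ is not an indicator. Since $N_E$ is an integer, there are $g\ne1$, $\varepsilon>0$ and a set $P$ of positive measure on which both $\phi(z)$ and $\phi(gz)$ lie in $(\varepsilon,1-\varepsilon)$. Shrink $P$ so that its images under the signed permutations of rows are disjoint.

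Let $a$ be a sufficiently small nonzero array with identical rows, and let $a'=2ga$. By continuity of translation in $L^1$, $P$ contains four disjoint sets $P_0$, $P_0+a$, $P_0+a'$, $P_0+a+a'$ of positive measure. Let $\omega$ equal $1,-1,-1,1$ on these sets and zero elsewhere. Then $V_\omega=V_{\omega(g\,\cdot)}=0$. Sum $\omega(z)-\omega(gz)$ over row permutations. Adding $\pm\varepsilon$ times the result to $\phi$ preserves all the constraints, a contradiction.

It remains to treat null sets. Let $O_0$ be the null union of the orbits on which one of the required relations fails. Define $Y_k=\{x:V_{O_k}(x)>0\}$ and $O_{k+1}=O_k\cup GY_k$. All these sets are null. Replace $\phi$ by $1_E$ on $\bigcup O_k$. For $x\in\bigcup Y_k$ the region is now $C(x)$, and for every other $x$ its volume is unchanged. ∎

Say that $W\subset E$ has *cost* at most $A$ if a random path can be assigned measurably to each starting point in $W$ so that Lebesgue measure on $W$ produces load at most $A$. A starting density bounded by $d$ on $W$ then produces load at most $dA$. Cost is subadditive under unions.

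### 3.2. Good arrays

Fix a regular $f$, take $\theta=0$, and let $\|\cdot\|$ be the norm in $L^2(f)$. Integration by parts gives $\mathbb E B\eta'=\Xi$. Thus $\Gamma^{-1}$ is the covariance of the projection of $\eta$ on the span of the components of $B$. This proves the inequality in (2.4), with equality only when the components of $B$ and $\eta$ span the same space.

If $e(f)<1$, choose $v$ such that $\eta_v=v'\eta$ is outside the span of $B$. By linear independence and density, there is an odd, smooth, compactly supported $h$ with

$$\mathbb E hB=\Xi v,\qquad \mathbb E h\eta_v=0.$$

Rescale $(v,h)$ so that $\|h\|<1<\|\eta_v-h\|$. Some component $\psi$ of some $\psi_k$, and some rational $\beta$, then satisfy

$$\mathbb E\,\psi(\eta_v-h)/\|\psi\|>\beta>1>\|h\|.\tag{3.2}$$

If $e(f)=1$, put $h=0$.

Let $\mathcal T_n$ consist of $h$, the components of $B$, the components of $\psi_k$ and their first derivatives for $k\in K_n$, and all products of two of these. There are $O(\log^2n)$ such functions, with bounds and Lipschitz constants $O(\log^2n)$. For an array with empirical marginals $\hat F_j$, put

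$$\Delta(z)=\max_j\sup_{|I|\ge n^{-0.6}}|\hat F_j(I)-F_j(I)|/|I|,$$

where $I$ ranges over bounded intervals. Call $z$ *centered* if $|S(z)|$ and all $|U_k(z)|$, $k\in K_n$, are at most $n^{0.6}$.

By the inequalities of Bernstein and Hoeffding and the Borel–Cantelli lemma, almost every sample sequence has the following properties for large $n$:

- $X$ is centered;
- $\Delta(X)\le n^{-0.1}$;
- the sample means of the members of $\mathcal T_n$ are within $n^{-0.4}$ of their expectations.

For $\Delta$ it suffices to treat intervals of length at most $2n^{-0.6}$, rounding their endpoints to the $n$-quantiles of $F_j$. Fix such a sequence, with empirical distributions converging weakly to $f$.

An array is *good of level $k$* if $\Delta(z)\le kn^{-0.04}$ and its rows, in some order, are within $kn^{-0.04}$ of $\pm X_i$. Only levels $O(\log^4n)$ will occur. All estimates below are uniform over the arrays concerned.

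On good arrays, the means of the even members of $\mathcal T_n$ converge uniformly to their expectations. Moreover, whenever the rows of $z$ are within $o(1)$ of $\pm X_i$,

$$\max_i|b_i-B(z_i)|\to0,\qquad M/n\to\nu,\qquad \ell(z)\to q.\tag{3.3}$$

The last assertion follows from the second by the central limit theorem for random signs.

**Lemma 3.** *Let $z$ be good of level $k$.*

*(a) Let the $g_i$ be independent signs with means $O(n^{-0.05})$. With probability at least $1-\exp(-n^{0.1})$, all arrays $gz-t$ with $t=O(n^{-0.05})$ are good of level $k+1$.*

*(b) If $S(z)=O(n^{0.95})$, then $V_E(z)=(1+o(1))v_n(\det\Gamma)^{1/2}$, and every $t\in C(z)$ satisfies*
$$n\Xi t=S(z)+o(|S(z)|)+O(\sqrt n).$$

*(c) If $z$ is centered, then $V_{E^\flat}(z)\le(e(f)+o(1))V_E(z)$.*

*(d) If $e(f)<1$, the fraction of $Gz$ lying in $E^\sharp\setminus E$ is bounded away from zero.*

*Proof.* (a) Take an interval $I$ of length between $n^{-0.6}$ and $2n^{-0.6}$. The number of $g_iz_{ij}$ in $I$ is a sum of $O(n^{0.4})$ independent indicators. Its mean differs by $O(n^{0.35})$ from the average of the old counts in $I$ and $-I$. A deviation of $n^{0.3}$ has probability at most $2\exp(-cn^{0.2})$, and only $O(n^2)$ different sums occur. Translation by $t$ adds $O(|t|)$ to $\Delta$, since $f_j$ is Lipschitz.

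(b) By (2.2), the change in $S_j$ under translation counts the pairs whose sum lies between $0$ and $2t_j$. For each $z_{ij}$, the partner must lie in an interval of length $2|t_j|$ adjoining $-z_{ij}$. Since $\Delta=o(1)$, for $t=o(1)$ we obtain

$$S(z-t)=S(z)-n\Xi t+o(n|t|+\sqrt n).\tag{3.4}$$

This also holds with $z$ replaced by any translate through $O(n^{-0.05})$. Each $S_j(z-t)$ is monotone in $t_j$ and free of the other coordinates. Hence there is a $\hat t=O(n^{-0.05})$ with $S(z-\hat t)=o(\sqrt n)$. Applying (3.4) at $z-\hat t$ and using (3.3), we see that $C(z)-\hat t$ lies between two ellipsoids $\{t:nt'\Gamma^{-1}t\le q\pm o(1)\}$. Both claims follow.

(c), (d) The population value of $H_k$ is $\|\psi_k-\eta\|^2-\|\eta\|^2$. Also,

$$\sum\pi_kH_k\le\min_k H_k+\log|K_n|/\log n.$$

Convexity therefore gives $\|\psi^z-\eta\|\to0$. By Lindeberg's theorem, $(S,U)/\sqrt n$ is asymptotically normal on the orbit, with the covariance of $(B,\eta)$.

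The limits of $L$ and $L^\sharp$ are thus the squared lengths of projections of a standard normal vector on two $p$-dimensional subspaces. In particular, the cutoff defining $E^\sharp$ tends to $q$. If $e(f)<1$, the subspaces differ, so $\{L^\sharp<q<L\}$ has positive limiting probability. This proves (d).

Now let $z$ be centered. By (3.4) and monotonicity, $z-t\in E^\flat$ forces $t=O(n^{-0.4})$. If such a translate $y$ exists, then $U(y)=O(\sqrt n)$ and $U_k(y)=O(n^{0.6}\log n)$. The weights $\pi_k(y-t)$ have Lipschitz constants bounded by a power of $\log n$. Since $\mathbb E\nabla\psi_k=\mathbb E\psi_k\eta'$, Taylor expansion gives, for $t=O(n^{-0.4})$,

$$U(y-t)=U(y)-nI_ft+o(n|t|+\sqrt n).$$

The matrix in (2.5) is $n(I_f+o(1))$ throughout this range. Hence $\{t:y-t\in E^\flat\}$ lies in an ellipsoid of volume $(1+o(1))v_n(\det I_f)^{-1/2}$. ∎

## 4. Inadmissibility results

We first show that good arrays have paths, at cost $\exp(n^{0.85})$. Inefficiency is then used twice: to reduce this cost to $\exp(O(\log^2n))$, and to realize the full gain $1-e(f)$.

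In Sections 4.1 and 4.2 only the first column is translated. Call $r_i=|z_{i1}|$ the *radius* of row $i$. A move is specified by the signs $s_i$ given to the first-column entries, by inverting whole rows, and by a *slide* $t>0$. The new radii are $|s_ir_i-t|$.

Choose a rational $\mu>0$ with

$$\mu^4(\nu^{-1})_{11}<q<4\mu^4(\nu^{-1})_{11},$$

and let $m=\lceil\mu n^{3/4}\rceil$. Suppose that $M/n\to\nu$ and $S_j=O(1)$ for $j\ge2$. Then, for large $n$,

$$|S_1|\le m^2/n+O(1)\ \Rightarrow\ z\in E,\qquad S_1\ge2m^2/n-O(1)\ \Rightarrow\ z\notin E.\tag{4.1}$$

If $2m$ rows of radius at most $t$ receive the sign $+$, then by (2.2) the slide lowers $S_1$ by at least $2m^2/n$. Hence:

**(4.2)** *Such a move is legal if $S=O(1)$ after the slide.*

Signs that are not prescribed will be chosen by the following *balancing rule*, with a target $a\in\mathbb R^p$. Draw $n$ fair signs and overwrite the prescribed ones. While the array after the slide has $|S-a|\ge8p$, choose uniformly an unprescribed row satisfying

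$$|b_{ij}|\ge\tfrac12,\qquad b_{ij}(S_j-a_j)\ge0\quad\text{for all }j,\tag{4.3}$$

and reverse its sign $s_i$. The attempt fails if there is no such row, or if more than $n^{0.8}$ changes are made in all. We use the resulting law conditional on success, and abandon the path if success has probability below $1/2$.

Counting the sign vectors in a Hamming ball shows that each outcome has probability at most

$$2^{-n}\exp(n^{0.81}).\tag{4.4}$$

This remains true if one further sign is overwritten afterwards.

### 4.1. A cycle that can be repeated forever

Divide the rows into four blocks $J_1,\dots,J_4$ of size $m$ and $n-4m$ *singles*. Let $K=O(n^2)$ be the number of moves in the cycle below, and let $\tau=10^{-3}K^{-2}$. An array is in *standard position at scale $u$* if the radii are constant on each block, with

$$r(J_1)=\tau u,\quad r(J_2)=(1-\tau)u,\quad 4u\le r(J_3),\quad r(J_3)+u/200\le r(J_4)\le6u,$$

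and the radii of the singles are at least $20u$ and at least $20u$ apart. We describe the cycle for $u=1$.

A *short move* gives the sign $+$ to $J_1\cup J_2$ and slides by the difference of their radii. The outer of these two blocks ends at $+\tau$. The inner one becomes negative and is now the outer block. The $k$th short move has slide $1-2k\tau$, so the total deviation from unit slides during a cycle is below $0.01$.

The contribution of $J_1\cup J_2$ to $S_1$ changes from $m(2m+1)/n$ to $-m^2/n$. In the moves below, the other blocks and the singles keep their order and do not cross zero, so their contribution is unchanged by the slide. Thus (4.1) makes the move legal if it ends with $S=a_0+O(1)$, where $a_0=(-m^2/n,0,\dots,0)'$.

**(A) Moving the singles outward.** A round consists of four short moves, in which $J_3\cup J_4$ receives the signs $-,-,+,+$. In the first two, balance the singles with target $a_0$. In the last two, give the singles the opposites of their signs in the first two.

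Each of $J_1,J_2$ is inverted exactly once in two successive short moves. Hence columns $2,\dots,p$ in the last two moves are the negatives of those in the first two. So is the contribution of the rows outside $J_1\cup J_2$ to $S_1$. All four moves therefore end with $S=a_0+O(1)$.

Now overwrite the sign of one designated single by $-$ in all four moves. This changes $S$ by $O(1)$. Up to the deviation just noted, the designated radius increases by 4 and all other radii are restored. Starting with the largest single, apply $2000j$ rounds to the $j$th smallest.

**(B) Moving the spare blocks outward.** Make 450 short moves with $J_3,J_4$ both negative, then 50 with $J_3$ positive and $J_4$ negative. Balance each with target $a_0$. Now $r(J_4)\in(503.9,506.1)$ and

$$u'=r(J_4)-r(J_3)\in(99,103).$$

**(C) Changing scale.** Give all four blocks the sign $+$, slide by $r(J_4)-\tau u'$, and balance with target 0. This is legal by (4.2). The radii of $J_4$ and $J_3$ become $\tau u'$ and $(1-\tau)u'$. Those of $J_1$ and $J_2$ lie in $(502,507)$ and differ by more than $0.99$. Each single has moved by at most 1007 since (A), so their radii exceed 6900 and their gaps exceed 5900.

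After relabelling the blocks, the array is in standard position at scale $u'>99u$. The cycle can therefore be repeated indefinitely.

The same slides work if the initial block radii differ from their standard values by at most $\tau u/4$. Moves do not increase these discrepancies, and the discrepancies affect no sign and no comparison between different blocks.

### 4.2. Reaching standard position

Put $\rho=n^{-0.24}$, $k_*=\lceil100\log n\rceil$ and $u=4^{-k_*}\rho/100$. Let $J=J_1\cup\dots\cup J_4$ consist of the $4m$ rows of smallest radius. Abandon the path unless these radii are at most $\rho$.

A *double move* consists of two moves with the same slide $t$. The signs $+,+$ restore a radius in $[0,t]$, and the signs $-,-$ increase any radius by $2t$. In the following schedule, rows of $J$ receive $+$ unless stated otherwise, and unprescribed rows are balanced with target 0.

**(P1)** Make a double move with $t=3\rho$, giving $-,-$ to all rows outside $J$ whose initial radius is at most $12\rho$. Every radius outside $J$ is now at least $6\rho$.

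**(P2)** Suppose the radii in $J$ lie in $[0,\sigma]$, where initially $\sigma=\rho$. If fewer than half are at most $\sigma/2$, first slide by $\sigma$. Then slide by $\sigma/2$, which puts them in $[0,\sigma/2]$. Repeat until they lie in $[0,\tau u/4]$. These slides total at most $3\rho$.

**(P3)** Make double moves with $t_j=4^{-j}\rho$, for $j=1,\dots,k_*$.

**(P4)** Make three double moves with slides $\tau u/2$, $(1-\tau)u/2$ and $9u/4$. Give $-,-$ to $J_1$, to $J_2\cup J_4$ and to $J_3\cup J_4$, respectively.

Every one of these moves is of the type covered by (4.2). The slides total less than $10\rho$, and after (P1) the radii outside $J$ stay above $2\rho$. The blocks end within $\tau u/4$ of standard values.

Call two singles *separated* if, in some double move of (P3), the larger receives $-,-$ and the other receives $+,+$. Their gap is then at least $4t_j$. Later moves reduce it by at most $4t_j/3+11u$, leaving more than $20u$. If all pairs are separated, continue with the cycles of Section 4.1. Otherwise abandon the path.

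Let $W(\mu)$ be the set of $z\in E$ from which this procedure yields an infinite sequence of legal moves with probability at least $1/2$. Apart from $\mu$, its definition does not involve $f$.

**Lemma 4.** *For every fixed $\mu$ and large $n$, $W(\mu)$ has cost at most $\exp(n^{0.85})$. For $\mu$ chosen as above, it contains all good arrays in $E$ when $n$ is large.*

*Proof.* Start from a good array. Since $f_1(0)>0$ and $\Delta=o(1)$, at least $4m$ radii are at most $\rho$. Throughout (P1)–(P4), radii stay within $10\rho$ of their initial values. Hence (3.3) holds, and any interval of length $O(\rho)$ contains $O(n\rho)$ radii.

It follows that $O(n\rho)$ signs are prescribed in a move, that a slide changes $S$ by $O(n\rho)$, and that reversing an eligible sign changes $S$ by $-2b_i+o(1)$. With probability $1-o(1)$, balancing therefore starts with $|S-a|=O(n^{0.76})$.

Since $f$ is positive, with probability $1-o(1)$ each orthant contains at least $\delta n$ of the vectors $b_i$ with all $|b_{ij}|\ge2/3$, for some fixed $\delta>0$. Under (4.3),

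$$|S-a-2b_i|^2\le|S-a|^2-2|S-a|+4p,$$

so each reversal reduces $|S-a|$ by at least $1/2$. Thus balancing succeeds with probability $1-o(1)$, after $O(n^{0.76})$ reversals, and any given row is reversed with probability $o(1)$.

In particular, given the past, a specified pair is separated in each double move of (P3) with probability at least $1/25$. All pairs are separated except with probability at most $n^2(24/25)^{k_*}=o(1)$.

During the cycles, the vectors $b_i$ of the singles remain fixed up to sign, and the blocks contribute $O(m)$ to $S$ and $M$. Thus $M/n\to\nu$, and the balancing estimate holds uniformly over all later moves. The path is never abandoned there, and all its moves are legal. This proves the second assertion.

We turn to the cost. Conditioning on success multiplies densities by at most 2. The preparation has $O(\log n)$ moves, with slides from a fixed set of $O(\log n)$ numbers. Each fixed sequence of moves preserves Lebesgue measure. Summing (4.4) over these sequences bounds all densities during the preparation by

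$$d=\exp(O(n^{0.81}\log n)).$$

This factor does not accumulate during the cycles. Define the *type* of the array that starts them to consist of the four blocks, the first-column ranks of the singles, the ranks in the other columns, and the signs of all entries. The slides are deterministic, and the law of the entire sign sequence depends only on the type.

Fix a later move and an array $y$ occurring just before or just after its slide. The order of the radii of $y$ identifies the blocks and the ranks of the singles. Absolute values in the other columns never change. Relative signs within a row change only when its block crosses zero, which happens on a fixed schedule. Hence $y$ determines the initial type up to the $2^n$ row inversions.

For each of these types, arriving at $y$ requires one particular sign vector in the move in question. Its probability is bounded by (4.4). Since each fixed sequence of moves is a measure-preserving bijection, the density at $y$ is at most $d\exp(n^{0.81})$.

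Finally, the smallest radius of $y$ determines the current scale, so $y$ can occur in at most two cycles. The total load is $O\{Kd\exp(n^{0.81})\}$, which is at most $\exp(n^{0.85})$ for large $n$. ∎

### 4.3. Reducing the cost

**Lemma 5.** *There are sets $W_n\subset E$, not depending on $f$, of cost at most $n\exp(\log^{5/2}n)$, with the following property. For every regular $f$ with $e(f)<1$, $W_n$ contains all good arrays in $E$ when $n$ is large.*

*Proof.* Consider a triple $(\mu,\psi,\beta)$, where $\mu>0$ and $\beta>1$ are rational and $\psi$ is a component of some $\psi_k$. Put $\sigma_k^2=\beta^k\log n$, and let $\kappa=O(\log n)$ be the first index with $\sigma_\kappa\ge n^{0.45}$. Define

$$Q_k=n^pe^{\sigma_k^2/2},\qquad A_k=\Big\{y:\sum\psi(y_i)<-\beta\sigma_k\Big(\sum\psi^2(y_i)\Big)^{1/2}\Big\}.$$

By Hoeffding's inequality, $A_k$ occupies a fraction at most $e^{-\beta^2\sigma_k^2/2}$ of every orbit.

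Give $G\times[-\frac12,\frac12]^p$ its uniform probability measure. Set $W^{\kappa+1}=W(\mu)$. Working backward, let $W^k$ be the set of $z\in E$ for which the legal moves into $W^{k+1}\cap A_k$ have measure at least $1/Q_k$. From such a $z$, choose one of these moves uniformly.

Start with Lebesgue measure on $W^0$. Let $d_k$ be the essential supremum of the orbit average of the density of $z_k$. The densities of $g_kz_k$ and $z_{k+1}$ are at most $Q_kd_k$, and the latter vanishes off $A_k$. Therefore

$$d_{k+1}\le n^pe^{-(\beta^2-1)\sigma_k^2/2}d_k.$$

Since $d_0\le1$, summing the geometric series gives

$$Q_kd_k\le n^{pk+p+1}e^{-\sigma_k^2/2}.\tag{4.5}$$

The density on arrival in $W(\mu)$ is at most $\exp\{-n^{0.9}/2+O(\log^2n)\}$. By Lemma 4 and (4.5), $W^0$ has cost $\exp(O(\log^2n))$.

Enumerate the triples. Let $W_n$ be the union of the sets $W^0$ over those of the first $n$ triples for which this bound is valid and at most $\exp(\log^{5/2}n)$. Every fixed triple is eventually included.

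Given $f$, take $\mu$ as in Lemma 4 and $\psi,\beta$ as in (3.2). Let $z$ be good, and write $\sigma=\sigma_k$. Draw independent signs with

$$\mathbb E g_i=\sigma h(z_i)/\sqrt n.$$

The log likelihood ratio against fair signs has mean $\sigma^2(\|h\|^2+o(1))/2$ and variance $O(\sigma^2)$. Since $\sigma\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, the likelihood ratio is at most $e^{\sigma^2/2}$ and

$$S(gz)=\sigma\sqrt n\,(\Xi v+o(1)),\qquad \sum g_i\psi(z_i)=\sigma\sqrt n\,(\mathbb E\psi h+o(1)).$$

We may also require the conclusion of Lemma 3(a). The resulting set of sign vectors has uniform probability at least $\frac12e^{-\sigma^2/2}$.

For these signs, $gz\notin E$. By Lemma 3(b), $C(gz)$ has volume greater than $2n^{-p}$, and each of its points is $t=\sigma n^{-1/2}(v+o(1))$. Taylor expansion gives

$$\sum\psi(g_iz_i-t)=-\sigma\sqrt n\,\{\mathbb E\psi(\eta_v-h)+o(1)\}.$$

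Also $\sum\psi^2(g_iz_i-t)=n(\|\psi\|^2+o(1))$, so $gz-t\in A_k$ by (3.2).

Thus the legal moves from $z$ to good arrays of the next level in $A_k$ have measure at least $1/Q_k$. Backward induction from Lemma 4, which uses only $O(\log n)$ additional levels, puts the good arrays of $E$ in $W^0$. ∎

### 4.4. Proof of (i)–(iii)

Put $D=E\setminus E^\sharp$ and $D'=E^\sharp\setminus E$. These sets have equally many points in every orbit. Let

$$\gamma(x)=V_{E^\flat\setminus E}(x)/V_D(x),\qquad \mathcal G=\{x:V_D(x)>0,\ \gamma(x)\le1-1/\log n\}.$$

Both are translation invariant. Since $E\subset\{|S|\le n^{0.6}\}$, we have $D=E\setminus E^\flat$. Consequently, whenever $V_{E^\flat}<V_E$,

$$(1-\gamma)V_D=V_E-V_{E^\flat},\qquad \gamma\le V_{E^\flat}/V_E.\tag{4.6}$$

Start with density $1-\gamma$ on $D\cap\mathcal G$. From $z\in D$, choose $g$ uniformly subject to $gz\in D'$. Abandon the path unless $gz\in E^\flat\cap\mathcal G$. Then choose $t$ uniformly subject to $gz-t\in D$. Make $T=\lceil\log^4n\rceil$ such moves.

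The sign step averages densities over equally many points, so it does not increase their supremum. The translation step turns a density bounded by $d$ into one bounded at $z$ by $d\gamma(z)$. Since $(1-\gamma)+\gamma=1$, induction on the number of terms shows that the sum of the densities of $z_0,\dots,z_k$ is at most 1. The same then holds for the arrays $g_kz_k$. Moreover, the density of $z_T$ is at most

$$(1-1/\log n)^T\le\exp(-\log^3n).$$

If $z_T\in W_n$, continue by Lemma 5; otherwise abandon the path. Delete all abandoned paths from the measure, which can only reduce densities. The load is at most $1+\delta_n$, where

$$\delta_n=n\exp(\log^{5/2}n-\log^3n)\to0.$$

Divide the measure by $1+\delta_n$ and apply Lemma 1. We obtain a function $\phi$, defined without reference to $f$, with $N_\phi=N_E$ and $V_\phi\le V_E$ a.e. On $\mathcal G$, almost everywhere,

$$V_E(x)-V_\phi(x)=\frac{s(x)}{1+\delta_n}\{V_E(x)-V_{E^\flat}(x)\}.\tag{4.7}$$

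Here $s(x)$ is the probability that a path started uniformly among the translates of $x$ in $D$ is not abandoned.

Suppose that $e(f)<1$. By Lemma 3(c) and (4.6), every centered good array belongs to $\mathcal G$. By Lemma 3(b), its translates in $E$ are within $O(n^{-0.4})$ of it.

At a good array, the sign step conditions fair signs on an event of probability bounded below, by Lemma 3(d). Lemma 3(a) and Hoeffding's inequality then show that, except with probability $O(\exp(-n^{0.1}))$, the array $gz$ is centered and good, and the move ends at a good array of the next level. A union bound over the $T$ moves, followed by Lemma 5, gives $s(X)\to1$. Hence (4.7) yields

$$V_\phi(X)\le(e(f)+o(1))V_E(X)\quad\text{almost surely}.\tag{4.8}$$

This holds uniformly over row permutations of $X$. When $e(f)=1$, it follows from $V_\phi\le V_E$. Average $\phi$ over row permutations and apply Lemma 2. This proves (i)–(iii).

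### 4.5. Proof of (iv)

Let $p=1$. Almost every $z\in E$ has entries which, together with 1, are linearly independent over the rationals. We use only rational slides, so the radii remain distinct and irrational. Then $M/n\to1/3$ uniformly, and (4.1) and (4.2) hold with one choice of $\mu$.

Before the cycles we use a deterministic rule in place of balancing. Suppose that only $O(m)$ rows are prescribed or have radius at most $t$. After the slide, $S>0$ if all unprescribed signs are $+$, and $S<0$ if all are $-$. Change them from $+$ to $-$ in increasing order of radius, and stop when $S\le0$. Each change alters $S$ by at most 2. Thus $|S|\le2$, and the smallest unprescribed radius receives $-$.

Choose a rational $\rho$ with exactly $4m$ radii below it. Suppose that more than $576m$ radii are below $12\rho$. Divide $(\rho,12\rho]$ into 143 intervals of length $\rho/13$, and take the first that contains at least $4m$ radii. Give $+$ to its $4m$ smallest radii, and take a rational $t$ just above the largest of these. The rule above gives a legal move.

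We may now choose the new value $\rho'\le\rho/13$. A row whose new radius is below $13\rho'$ had the sign $+$ and an old radius below $13\rho$, because $\rho<t<12\rho$. The row of smallest old radius received $-$. Hence the number of radii below $13\rho$ strictly decreases from one repetition to the next. After finitely many moves, at most $576m$ radii are below $12\rho$.

Now apply (P1)–(P4) with this $\rho$ and the deterministic rule. The rule remains applicable because the slides total less than $10\rho$. Take $k_*$ to be the number of pairs of singles, and use one double move of (P3) to separate each pair by prescribing its signs. We arrive at the starting position for the cycles. The part of the proof of Lemma 4 concerning the cycles applies uniformly in $z$, since the singles always have the ranks $4m+1,\dots,n$.

There are only countably many choices of rational scale, blocks and finite initial sequence of moves. The starting arrays served by any one choice form a set of finite cost. Thus, for $n\ge n_0(\alpha)$, almost all of $E$ is covered by countably many sets of finite cost. A sum of their path measures, with sufficiently small positive weights, has load at most 1 and has $w_0>0$ almost everywhere on $E$.

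Since $V_E>0$ a.e., Lemma 1 gives a function $\phi_1$ with $N_{\phi_1}=N_E$ and $V_{\phi_1}<V_E$ a.e. In the last step of Section 4.4, replace $\phi$ by $(1-n^{-1})\phi+n^{-1}\phi_1$. This preserves (4.8) and yields (iv). ∎

## 5. Some general comments

The improvement differs from the shrinkage of Sen and Saleh. No point of the parameter space is favored, and the distribution of the saving is the same at every $\theta$. For $p=1$, the bound $e(f)$ is about $0.977$ at the normal density and $0.78$ at the Cauchy density.

Inefficiency alone would not give the theorem. Under standard normal errors, the expected value of $V_\phi$ is a constant multiple of

$$\int\phi(z)\exp\Big\{-\tfrac12\sum|z_i|^2+\tfrac1{2n}\Big|\sum z_i\Big|^2\Big\}\,dz.$$

For given orbit sums, this is minimized by accepting the sign patterns with the smallest $|\sum z_i|$, as in Lehmann and Stein (1949). At its attainable levels, Fisher's randomization region is the almost everywhere unique minimizer. It therefore admits no improvement of the present kind, although it too is inefficient at most densities. The difference lies in Section 4.1. For Fisher's test a legal move never increases the residual sum of squares, whereas for the Wilcoxon test legal moves can expand the sample without limit.

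The theorem has definite limits. It concerns confidence regions with Wilcoxon scores, and says nothing about the quadratic risk of the R-estimator. The sets $C^*$ are not shown to be connected or scale equivariant, and Lemma 2 is nonconstructive. We have not computed $n_0$ or $n_1$, and the values implicit in the proof are very large. Whether the Wilcoxon interval can be dominated by another *interval* is not decided here.
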